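# On Function Splitting Beyond the Kantorovich Condition for Partially Separable and Quasilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton scheme for $f+g=0$ linearizes $f$ and keeps $g$. We determine how much a small $g$ can achieve for partially separable equations in $\ell^p$ norms, $1\le p<\infty$, when the components have Lipschitz derivatives and all partial linearizations have uniformly invertible derivatives. Keeping fewer than $k$ components, selected by at most $k$ trial steps, gives quadratic convergence with the Lipschitz constant divided by a multiple of $k^{1/p}$, in every dimension. Up to absolute constants, no deterministic algorithm with the same information gains more.

We then treat strongly monotone, Lipschitz, quasilinear Dirichlet problems, for which Newton's method may have no ball of convergence in $H_0^1$. For a semismooth flux, keeping the nonlinearity on an explicit set of arbitrarily small measure gives local superlinear convergence, with no regularity assumption on the solution. If the flux has a Lipschitz derivative, the order and the radius are uniform over shape-regular linear finite element meshes. All subproblems are assumed to be solved exactly.

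**AMS subject classifications:** 65H10, 65J15, 49M15, 65N30, 35J62

**Key words:** Newton's method, function splitting, nonlinear elimination, semilocal convergence, norm gap, mesh independence.

## 1. Introduction

Let $F$ map a real Banach space $\mathscr X$ into a real Banach space $\mathscr Y$, and consider the equation

$$F(u)=0. \tag{1.1}$$

Each splitting $F=f+g$ gives a generalized Newton scheme [17],

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})=0. \tag{1.2}$$

The choice $g=0$ is Newton's method, and $g=F$ merely restates (1.1). Argyros and Hilout [2] gave convergence conditions for a prescribed splitting, with an example that violates the Kantorovich condition. In that example $g$ carries eight ninths of the nonlinear term. The scheme is useful only when $g$ is much simpler than $F$. One therefore wants to know how much a small $g$ can gain, and how to find it without knowing the solution.

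We answer both questions for partially separable operators

$$F(u)=Au-b+\sum_{i=1}^n C_i\,\varphi_i(B_iu), \tag{1.3}$$

where $A,B_i,C_i$ are bounded and linear. Such operators describe circuits, discretized Hammerstein equations and finite element models. Suppose that the components are measured in $\ell^p$, that each $\varphi_i'$ is $L$-Lipschitz, and that the inverse derivatives of all partial linearizations are bounded by $\beta$ on the whole space. Put $\eta=\beta\|F(u_0)\|$. We prove the following.

1. An explicit method that keeps fewer than $k$ components converges quadratically if
$$\beta L\eta<k^{1/p}.$$
It makes at most $k$ trial steps for each linearization (Theorem 3.1).
2. The factor $k^{1/p}$ in its error bound is optimal, up to absolute constants, among deterministic algorithms with the same information (Theorem 3.2).
3. For scalar components, a single fixed splitting attains the same gain, and no fixed splitting of that size gains more in the worst case, again up to constants (Theorem 3.3 and Example 3.1).

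In the first and third results the number of kept components can be replaced by their total weight, and the upper bounds do not depend on the individual weights. This suggests that splitting can work where the Kantorovich theory does not apply at all.

Section 4 confirms this for $-\operatorname{div}a(x,\nabla u)=\ell$ with a strongly monotone, Lipschitz and semismooth flux. Keeping $a$ on a set of any prescribed measure $\delta>0$, read off from the residual, gives local superlinear convergence in $H_0^1$ without trial steps. When $\partial_\xi a$ is Lipschitz, the convergence is uniform over shape-regular linear finite element spaces (Theorem 4.1).

As in [2], the equations (1.2) are solved exactly. We bound the size of their nonlinear part, and do not estimate the work needed to solve them.

## 2. Preliminaries

The following two results are classical; see [7, §15] and [15, §12.4].

**Theorem 2.1** (Hadamard–Lévy). *If $G:\mathscr X\to\mathscr Y$ is continuously differentiable and $\|G'(u)^{-1}\|\le\beta$ for all $u$, then $G$ is bijective and $G^{-1}$ is $\beta$-Lipschitz.*

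**Theorem 2.2** (Mysovskikh). *Suppose that $\|F'(u)^{-1}\|\le\beta$ for all $u$, that $F'$ is $M$-Lipschitz, and that $\eta=\beta\|F(u_0)\|$ satisfies $\beta M\eta<2$. Then Newton's method converges quadratically from $u_0$.*

For larger $\beta M\eta$, damping reaches the region of quadratic convergence after $O(\beta M\eta)$ linearizations [16]. For monotone problems, nearly matching upper and lower bounds on the number of full derivative evaluations are given in [11].

Nonlinear elimination [5, 9, 13, 20] takes a different route and solves exactly for a few strongly nonlinear components. The expectation that this weakens the remaining nonlinearity comes from that literature. We know of no earlier selection rule with a proved dimension-free gain.

For quasilinear equations there is a further obstacle. A nonlinear superposition operator is in general not Fréchet differentiable from $L^2$ to $L^2$, and $M$ grows under mesh refinement. The theories in [1, 3] assume a locally Lipschitz derivative. The semismooth theories in [10, 18] need a gap between two norms, bridged by a smoothing operator. Section 4 needs neither.

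We now state our conditions on (1.3). Each $\varphi_i$ is a differentiable map between Banach spaces, whose norms are written $|\cdot|$. Fix $1\le p<\infty$ and weights $\mu_i>0$, and put

$$\|z\|_p=\Big(\sum_i\mu_i|z_i|^p\Big)^{1/p},\qquad \mu(S)=\sum_{i\in S}\mu_i.$$

We assume, for all values of the arguments and with $L>0$, that

$$\|(B_iu)_i\|_p\le\|u\|,\qquad \Big\|\sum_iC_iw_i\Big\|\le\|w\|_p, \tag{2.1a}$$

$$\|\varphi_i'(s)-\varphi_i'(t)\|\le L|s-t|, \tag{2.1b}$$

$$\|J(z)^{-1}\|\le\beta,\qquad\text{where } J(z)=A+\sum_iC_i\varphi_i'(z_i)B_i. \tag{2.1c}$$

Condition (2.1a) is a normalization. If the $B_iu$ are the coordinates of $u$, then (2.1c) is the invertibility hypothesis of Theorem 2.2. It is stronger than the invertibility at $u_0$ used in [2], which for large $\eta$ does not even ensure solvability. Theorem 2.2 applies with $M=L(\min_i\mu_i)^{-1/p}$.

By Theorem 2.1, $F$ has a unique zero $u^\star$, and $\|u_0-u^\star\|\le\eta$.

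In Section 4, cubes have sides parallel to the axes, and $tP$ is the concentric dilate of a cube $P$. We write

$$[y]_{s,P}=\Big(|P|^{-1}\int_P|y|^s\Big)^{1/s}.$$

**Theorem 2.3** (Gehring's lemma [8, Chapter V]). *Let $1\le s<2$, let $Q\subset\mathbb R^d$ be a cube, and let $y\in L^2(3Q)$. Suppose that $[y]_{2,P}\le c_0[y]_{s,2P}$ whenever $2P\subset3Q$. Then $[y]_{q,Q}\le c_1[y]_{2,3Q}$, where $q>2$ and $c_1$ depend only on $d,s,c_0$.*

## 3. Semilocal convergence analysis for partially separable equations

Assume (2.1), and put $\omega=\beta L/2$. For a point $u$ and an index set $S$, define

$$\psi_i(t)=\varphi_i(B_iu+t)-\varphi_i(B_iu)-\varphi_i'(B_iu)t,$$

$$F_S(v)=F(u)+F'(u)(v-u)+\sum_{i\in S}C_i\psi_i(B_i(v-u)). \tag{3.1}$$

Then $|\psi_i(t)|\le L|t|^2/2$. Moreover $F_S'(v)=J(z)$, with $z_i=B_iv$ for $i\in S$ and $z_i=B_iu$ otherwise.

By Theorem 2.1, $F_S$ has a unique zero $\mathscr N_S(u)$. This is the step (1.2) for $g=\sum_{i\in S}C_i\varphi_i(B_i\,\cdot)$. Once $F'(u)$ is factorized, finding it is a nonlinear problem in the unknowns $B_iv$, $i\in S$, alone.

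We need two lemmas. The first says that a component spoils a step only if both the step and the error are large in that component. It is a quantitative relative of Clarkson's observation [6] that a violated set of constraints must meet an optimal basis.

**Lemma 3.1.** *Let $v=\mathscr N_S(u)$, $x_i=|B_i(v-u)|$ and $y_i=|B_i(u^\star-u)|$. Then*

$$\|v-u^\star\|^p\le\omega^p\sum_{i\notin S}\mu_i\min\{x_i,y_i\}^{2p}. \tag{3.2}$$

*Proof.* Let $T=S\cup\{i:x_i\le y_i\}$. Since $F_S(v)=0$ and $F(u^\star)=0$,

$$F_T(v)-F_T(u^\star)=\sum_{i\in T\setminus S}C_i\psi_i(B_i(v-u))+\sum_{i\notin T}C_i\psi_i(B_i(u^\star-u)).$$

Each $i\notin S$ occurs once on the right, with an argument of norm $\min\{x_i,y_i\}$. The claim follows from (2.1a), because $F_T^{-1}$ is $\beta$-Lipschitz. □

The numbers $y_i$ are unknown, but the $x_i$ can be observed. We let each component accumulate a score at the rate $x_i^p$, and keep it when its score reaches one. Accumulated movement is also what is counted in Karmarkar's partial updating [12].

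**Algorithm 3.1.** Given $u$ and a budget $\delta>0$, set $S_0=\emptyset$ and $s_i=0$ for all $i$. For $j=0,1,\dots$:

1. Compute $v_j=\mathscr N_{S_j}(u)$ and $x_{ij}=|B_i(v_j-u)|$. If $x_{ij}=0$ for all $i\notin S_j$, return $v_j$.
2. Let $t_j=\min\{(1-s_i)/x_{ij}^p:\ i\notin S_j,\ x_{ij}>0\}$. Add $t_jx_{ij}^p$ to $s_i$ for each $i\notin S_j$, and put $S_{j+1}=\{i:s_i=1\}$.
3. If $\mu(S_{j+1})\ge\delta$, return $\sum_{l\le j}t_lv_l\big/\sum_{l\le j}t_l$.

Denote the output by $\Phi_\delta(u)$. Each $t_j$ is positive and each round enlarges $S_j$, so the algorithm stops. Every set used in step 1 has weight less than $\delta$. The constants $\beta$ and $L$ are not used.

For unit weights and an integer $\delta=k$, there are at most $k$ trial steps, each keeping fewer than $k$ components. The case $k=1$ is Newton's method.

**Lemma 3.2.** *Let $e=\|u-u^\star\|$ and $\theta=\beta Le\,\delta^{-1/p}<2$. Then*

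$$\|\Phi_\delta(u)-u^\star\|\le\frac{\theta}{2-\theta}\,e. \tag{3.3}$$

*Proof.* If the algorithm returns in step 1, then $F(v_j)=F_{S_j}(v_j)=0$, and there is nothing to prove. Otherwise $e>0$. Let $\tau=\sum_jt_j$. The final scores satisfy

$$s_i=\sum_{j:\,i\notin S_j}t_jx_{ij}^p\le1.$$

Since $\min\{x,y\}^{2p}\le x^py^p$, Lemma 3.1 gives

$$\sum_jt_j\|v_j-u^\star\|^p\le\omega^p\sum_i\mu_is_iy_i^p\le(\omega e)^p. \tag{3.4}$$

By the stopping rule and (2.1a),

$$\delta\le\sum_i\mu_is_i\le\sum_jt_j\|v_j-u\|^p.$$

Minkowski's inequality and (3.4) now yield $\delta^{1/p}\le\tau^{1/p}e+\omega e$. By convexity and (3.4),

$$\|\Phi_\delta(u)-u^\star\|\le\frac{\omega e}{\tau^{1/p}}\le\frac{\omega e^2}{\delta^{1/p}-\omega e},$$

which is (3.3). □

**Theorem 3.1.** *Assume (2.1). Let $\delta>0$, $\eta=\beta\|F(u_0)\|$, and*

$$h=\beta L\eta\,\delta^{-1/p}. \tag{3.5}$$

*(a) If $h<1$, the iterates $u_{m+1}=\Phi_\delta(u_m)$ satisfy*

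$$\|u_{m+1}-u^\star\|\le\frac{\beta L}{\delta^{1/p}}\|u_m-u^\star\|^2,\qquad \|u_m-u^\star\|\le h^{2^m-1}\eta. \tag{3.6}$$

*(b) If $4h<1$ and $\delta_m=2^{-m-1}\delta$, the iterates $u_{m+1}=\Phi_{\delta_m}(u_m)$ satisfy*

$$\|u_m-u^\star\|\le(4h)^{2^m-1}\eta. \tag{3.7}$$

*In (b), the components kept during the entire iteration have total weight less than $\delta$.*

*Proof.* Write $e_m=\|u_m-u^\star\|$, so that $e_0\le\eta$. For $\theta\le1$, the right side of (3.3) is at most $\theta e$.

In (a), put $\theta_m=\beta Le_m\delta^{-1/p}$. Then $\theta_0\le h$, and by induction $e_{m+1}\le\theta_me_m$ and $\theta_{m+1}\le\theta_m^2$. This gives (3.6).

In (b), put $\theta_m=2^{1/p}\beta Le_m\delta_m^{-1/p}$. Then $\theta_0\le4^{1/p}h\le4h$, and the same two inequalities hold. Finally, $\sum_m\delta_m=\delta$. □

Thus, for unit weights, any integer $k\ge(2\beta L\eta)^p$ gives an error of at most $\varepsilon\eta$ after $O(\log\log(1/\varepsilon))$ evaluations of $F$ and $F'$. This count does not depend on $n$ or on $\beta L\eta$.

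To show that (3.7) is sharp, call a deterministic procedure an *$(m,k)$-algorithm* if it knows $A,b,B_i,C_i$ and the constants, and learns about the $\varphi_i$ only in the following ways:

- at most $m$ times, it chooses $z$ and receives all $\varphi_i(z_i)$ and $\varphi_i'(z_i)$;
- at most $k$ times, it chooses $i$ and receives the entire function $\varphi_i$.

The requests may be adaptive and in any order, and computation is unrestricted. For unit weights and $\delta=k$, Theorem 3.1(b) describes such an algorithm.

**Theorem 3.2.** *Let $m,k\ge1$ and $\beta,L,\eta>0$, with $h=\beta L\eta k^{-1/p}\le1$. For every $(m,k)$-algorithm there is an operator (1.3), satisfying (2.1) with unit weights and $\beta\|F(0)\|=\eta$, for which the output $\hat u$ obeys*

$$\|\hat u-u^\star\|\ge\frac14\Big(\frac h{128}\Big)^{2^m-1}\eta. \tag{3.8}$$

*Proof.* By scaling $F$ we may take $\beta=1$. Let $n=2k$, $\mathscr X=\mathscr Y=\ell^p_n$ and $F(u)_i=\varphi_i(u_i)$. Put

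$$r_1=\frac{\eta}{2n^{1/p}},\qquad r_{j+1}=\frac{Lr_j^2}{32}.$$

Then $h/4\le Lr_1\le1/2$. Let $\chi$ be an even, piecewise quadratic $C^1$ function that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$, with $|\chi'|\le4$ and $|\chi''|\le16$.

We may assume that exactly $m$ evaluations are made. We construct the functions while answering the requests. After $j$ evaluations, each function not yet disclosed in full will equal $2(t-\zeta)$ on an interval $I=(\zeta-r_j,\zeta+r_j)$. This interval will contain neither $0$ nor any point at which that function has been evaluated.

At the first evaluation, take $\varphi_i(t)=2(t-\zeta)$ with $\zeta=\pm r_1$. One of the two signs puts the requested point outside $I$. A function requested in full before this evaluation is taken to be $2(t-r_1)$. Disclosed functions are never changed.

To pass from $j$ to $j+1$, choose $\epsilon=\pm1$ and replace $\varphi_i$ by

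$$\varphi_i(t)-2\epsilon r_{j+1}\chi\big((t-\zeta)/r_j\big). \tag{3.9}$$

This preserves $\varphi_i(0)$ and all earlier answers. The derivative changes only inside $I$, where it was equal to $2$. The change is at most $Lr_j/4\le1$ and is $L$-Lipschitz. Hence $\varphi_i'\ge1$ and (2.1b) remain true.

The new zero is $\zeta+\epsilon r_{j+1}$. The new interval has endpoints $\zeta$ and $\zeta+2\epsilon r_{j+1}$, and the cutoff in (3.9) equals $1$ on it. We choose $\epsilon$ so that this interval omits the newly requested point, and answer with the modified function.

After the algorithm has produced $\hat u$, apply (3.9) once more, moving the zero away from $\hat u_i$. At least $k$ functions are undisclosed, so

$$\|\hat u-u^\star\|\ge k^{1/p}r_{m+1}=k^{1/p}r_1(Lr_1/32)^{2^m-1}.$$

This implies (3.8). Also $|\varphi_i(0)|=2r_1$ for all $i$, so $\|F(0)\|=\eta$. □

Algorithm 3.1 changes the splitting and averages its trial steps. The next result concerns the scheme (1.2) itself, with one fixed splitting. Its proof is not constructive.

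**Theorem 3.3.** *Assume (2.1) with $\varphi_i:\mathbb R\to\mathbb R$, and suppose that $2h<1$ in (3.5). Then there is $\vartheta\in[0,1]^n$ with $\mu\{i:\vartheta_i>0\}<\delta$ such that (1.2), with $g=\sum_i\vartheta_iC_i\varphi_i(B_i\,\cdot)$, is well defined and satisfies*

$$\|u_m-u^\star\|\le(2h)^{2^m-1}\eta\qquad(m\ge0).$$

*Proof.* We may assume $\eta>0$. For any $\vartheta$, a step solves (3.1) with the sum taken over all $i$ and weighted by $\vartheta_i$. By the intermediate value theorem, the derivative of this map is again of the form $J(z)$. So, by Theorem 2.1, the iterates exist and depend continuously on $\vartheta$.

Put $y_{im}=|B_i(u_m-u^\star)|$. Evaluating the map at $u^\star$ gives

$$\|u_{m+1}-u^\star\|\le\omega\big\|\big((1-\vartheta_i)y_{im}^2\big)_i\big\|_p. \tag{3.10}$$

With $\delta_m=2^{-m-1}\delta$, define

$$\varepsilon_0=\eta,\qquad \tau_m=\varepsilon_m\delta_m^{-1/p},\qquad \varepsilon_{m+1}=\omega\tau_m\varepsilon_m.$$

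The number $2^{1/p}\omega\tau_m$ is squared at each step and is initially at most $2h$. Hence $\varepsilon_m\le(2h)^{2^m-1}\eta$.

Fix $m_0$, and let $\pi(t)=\min\{1,\max\{t-1,0\}\}$. Brouwer's theorem gives a $\vartheta$ such that

$$\vartheta_i=\pi\Big(\max_{m\le m_0}y_{im}/\tau_m\Big)\qquad\text{for all } i.$$

Since $(1-\pi(t))t\le1$, we have $(1-\vartheta_i)y_{im}\le\tau_m$ for $m\le m_0$. By (3.10) and induction, $\|u_m-u^\star\|\le\varepsilon_m$ for these $m$. Chebyshev's inequality then gives

$$\mu\{i:\vartheta_i>0\}\le\sum_{m\le m_0}\mu\{i:y_{im}>\tau_m\}\le\sum_{m\le m_0}\delta_m<\delta.$$

Take a limit point of these vectors as $m_0\to\infty$. The error bounds pass to the limit, and the support of the limit is contained in the support of one of the vectors. □

**Example 3.1.** Let

$$\varphi(t)=t+\frac{4t}{\sqrt{1+t^2}}. \tag{3.11}$$

Then $\varphi'\ge1$ and $|\varphi''|\le4$, and Newton's method alternates between $\sqrt3$ and $-\sqrt3$.

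Take $F(u)_i=\varphi(u_i)$ on $\ell^p_k$, $u_0=(\sqrt3,\dots,\sqrt3)$ and $\delta=k$. Here $h=12\sqrt3<21$. Any fixed $g$ involving fewer than $k$ components leaves a coordinate that cycles. So the condition of Theorem 3.3 is sharp up to an absolute factor.

**Example 3.2.** Trial steps cannot be dispensed with in general. Index the coordinates of $\ell^p$ by the nodes of a binary tree of depth $2\nu$, and put

$$F(u)_{\rm root}=u_{\rm root}-2\nu,\qquad F(u)_j=u_j-\tfrac12\varphi_i(u_i)\quad(j\text{ a child of }i).$$

Choose a path from the root to a leaf. On it let $\varphi_i(t)=2\int_0^t\min\{1,\max\{s,0\}\}\,ds$, and off it let $\varphi_i=0$. The linear data and the numbers $\varphi_i(0),\varphi_i'(0)$ do not depend on the path.

We have $J(z)=I-E$ with $\|E^l\|\le2$ and $E^{2\nu+1}=0$. Thus (2.1) holds with $L=2$ and $\beta=5\nu$. For $u_0=0$ we get $\beta L\eta=100\nu^3$. The solution has one nonzero entry at the root and two at every other level, all in $[\nu,2\nu]$.

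If $|S|<2^\nu$, some path passes through a node of level $\nu$ outside $S$. For this path, $\mathscr N_S(0)$ vanishes at all deeper levels, whence

$$\|\mathscr N_S(0)-u^\star\|\ge\tfrac15\|u^\star\|.$$

To guarantee a tenfold reduction of the error in one step, a set chosen from the linearization alone must therefore have $2^\nu$ elements. Algorithm 3.1 needs at most $(1000\nu^3)^p$.

## 4. Convergence analysis for quasilinear elliptic equations

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $V$ be one of the following spaces:

- $H_0^1(\Omega)$;
- when $\Omega$ is a polytope, the subspace of continuous piecewise affine functions on a conforming simplicial mesh in which every ratio of diameter to inradius is at most $\sigma$.

The mesh may be arbitrarily graded. Put $\|v\|=\|\nabla v\|_{L^2}$, and extend all functions by zero outside $\Omega$. Given $\ell\in V^*$, let

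$$\langle F(u),w\rangle=\int_\Omega a(x,\nabla u)\cdot\nabla w-\ell(w).$$

The flux $a$ and a matrix field $D$, which serves as its derivative, are Borel functions, and $a(\cdot,0)\in L^2$. We assume

$$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge|\xi-\xi'|^2,\qquad |a(x,\xi)-a(x,\xi')|\le K|\xi-\xi'|, \tag{4.1a}$$

$$D(x,\xi)\xi'\cdot\xi'\ge|\xi'|^2,\qquad |D(x,\xi)|\le K. \tag{4.1b}$$

No continuity in $x$ is required. Below, $c$ denotes positive constants that depend only on $\Omega$, $K$ and, for finite elements, $\sigma$.

For $u\in V$ and a measurable $S\subset\Omega$, define $F_S(v)$ like $F(v)$, but replace the flux outside $S$ by

$$a(x,\nabla u)+D(x,\nabla u)\nabla(v-u).$$

Both $F$ and $F_S$ are Lipschitz and strongly monotone with constant $1$. Such operators are bijective and have a $1$-Lipschitz inverse [19, Theorem 25.B]. Call their zeros $u^\star$ and $\mathscr N_S(u)$. With $e=u^\star-u$, evaluating $F_S$ at $u^\star$ gives

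$$\|\mathscr N_S(u)-u^\star\|\le\|\psi\|_{L^2(\Omega\setminus S)},\qquad \psi=a(x,\nabla u^\star)-a(x,\nabla u)-D(x,\nabla u)\nabla e. \tag{4.2}$$

To choose $S$, compute $r\in V$ from the Poisson problem

$$\int\nabla r\cdot\nabla w=-\langle F(u),w\rangle\qquad(w\in V).$$

Then $\|e\|\le\|r\|\le K\|e\|$. Given $\delta>0$, put $\lambda=3^{d/2}\|r\|/\sqrt\delta$ and

$$S(u,\delta)=\Omega\cap\bigcup\big\{Q\text{ a dyadic cube}:\ [\nabla r]_{2,3Q}>\lambda\big\}. \tag{4.3}$$

By the Hardy–Littlewood inequality, for any $y\in L^2$ the union of the cubes $P$ with $[y]_{2,P}>t$ has measure at most $3^dt^{-2}\|y\|_{L^2}^2$. Hence $|S(u,\delta)|\le\delta$.

We again need two lemmas. For $V=H_0^1$ the first is Meyers' estimate [14]. We give a proof that also covers graded meshes.

**Lemma 4.1.** *There is $q\in(2,4]$, depending only on $\Omega,K,\sigma$, with the following property. Let $\mathbb A$ be a measurable matrix field with $\mathbb A\xi\cdot\xi\ge|\xi|^2$ and $|\mathbb A|\le3K$, and let $Q\subset\mathbb R^d$ be a cube. If $v\in V$ and $\int\mathbb A\nabla v\cdot\nabla w=0$ for all $w\in V$ supported in $3Q$, then*

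$$[\nabla v]_{q,Q}\le c\,[\nabla v]_{2,3Q}.$$

*Proof.* Let $s=2d/(d+1)$. We show that

$$[\nabla v]_{2,P}\le c\,[\nabla v]_{s,8P}\qquad\text{whenever }8P\subset3Q. \tag{4.4}$$

Dividing a cube into $8^d$ equal cubes turns (4.4) into the hypothesis of Theorem 2.3, which then proves the lemma.

Let $P$ have side $R$. If $4P\subset\Omega$, let $\tilde v$ be $v$ minus its mean over $8P$. Otherwise let $\tilde v=v$; in this case $v$ vanishes on a fixed fraction of $8P$, because $\Omega$ is Lipschitz. The conjugate exponent $s'=2d/(d-1)$ is also the Sobolev exponent of $s$. So in both cases the Sobolev–Poincaré inequality gives $[\tilde v]_{s',8P}\le cR[\nabla v]_{s,8P}$. By Hölder's inequality,

$$\frac1R\int_{8P}|\nabla v||\tilde v|\le c\,|P|\,[\nabla v]_{s,8P}^2. \tag{4.5}$$

Take a cutoff $0\le\zeta_0\le1$ that equals $1$ on $2P$, vanishes outside $3P$, and has $|\nabla\zeta_0|\le c/R$. If $V=H_0^1$, testing with $\zeta_0\tilde v$ and using (4.5) proves (4.4).

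Now let $V$ be a finite element space. The diameters of simplices sharing a vertex differ at most by a factor $\kappa\ge1$, which depends only on $\sigma$ and $d$. Call a node *fine* if all simplices containing it have diameter less than $R/2$. Let $\zeta$ be the piecewise affine function equal to $\zeta_0$ at fine nodes and to $0$ at the others. Every simplex on which $\zeta\not\equiv0$ lies in $4P$.

The oscillation of $\zeta$ on a simplex $T$ is at most $c\operatorname{diam}(T)/R$. This is clear if all vertices of $T$ are fine, and otherwise $\operatorname{diam}T\ge R/(2\kappa)$.

The nodal interpolant $w$ of $\zeta\tilde v$ belongs to $V$ and is supported in $4P$. Put $\zeta_T=\min_T\zeta$. On $T$, the function $w-\zeta_T\tilde v$ interpolates $(\zeta-\zeta_T)\tilde v$. Therefore

$$|\nabla w-\zeta_T\nabla v|\le\frac cR\max_T|\tilde v|\le\frac c{R|T|}\int_T|\tilde v|.$$

Since $\nabla v$ is constant on each $T$, testing with $w$ gives

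$$\sum_T\zeta_T\int_T|\nabla v|^2\le\frac cR\int_{8P}|\nabla v||\tilde v|. \tag{4.6}$$

Let $T$ meet $P$. If $\operatorname{diam}T<R/(2\kappa)$, then $\zeta_T=1$, so (4.5) and (4.6) control the total contribution of such simplices. Otherwise $|T\cap2P|\ge cR^d$, so $|\nabla v|\le c[\nabla v]_{s,8P}$ on $T$. Together these bounds prove (4.4). □

The second lemma says that the error cannot concentrate outside the set (4.3). Its proof uses comparison on stopping cubes, in the manner of Caffarelli and Peral [4].

**Lemma 4.2.** *Let $u\ne u^\star$, $S=S(u,\delta)$ and $t\ge\lambda$. There are functions $y_1,y_2\ge0$ such that $|\nabla e|\le y_1+y_2$ on $\Omega\setminus S$ and*

$$\int y_1^q\le c\,t^{q-2}\|e\|^2,\qquad \int y_2^2\le c\,\frac{\lambda^2}{t^2}\|e\|^2. \tag{4.7}$$

*Proof.* At each point put $\xi=\nabla e$ and $z=a(x,\nabla u^\star)-a(x,\nabla u)$, and let

$$\mathbb A=\frac{(z\cdot\xi)I+z\xi^T-\xi z^T}{|\xi|^2},$$

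with $\mathbb A=I$ where $\xi=0$. By (4.1a), $\mathbb A$ satisfies the bounds of Lemma 4.1. Since $\mathbb A\xi=z$,

$$\int\mathbb A\nabla e\cdot\nabla w=\int\nabla r\cdot\nabla w\qquad(w\in V).$$

Consider the maximal dyadic cubes $Q$ with $[\nabla e]_{2,3Q}>t$. They are disjoint, and

$$\sum|Q|\le3^dt^{-2}\|e\|^2. \tag{4.8}$$

Comparison with the parent cube gives $[\nabla e]_{2,3Q}\le2^{d/2}t$.

Outside these cubes, $|\nabla e|\le t$ almost everywhere. There we put $y_1=|\nabla e|$ and $y_2=0$, which contributes at most $t^{q-2}\|e\|^2$ to $\int y_1^q$. On cubes that miss $\Omega\setminus S$ we put $y_1=y_2=0$.

If $Q$ meets $\Omega\setminus S$, then $[\nabla r]_{2,3Q}\le\lambda$ by (4.3). Let $e_Q\in V$ solve

$$\int\mathbb A\nabla e_Q\cdot\nabla w=\int_{3Q}\nabla r\cdot\nabla w\qquad(w\in V).$$

Then $\|e_Q\|^2\le3^d\lambda^2|Q|$. Lemma 4.1 applies to $e-e_Q$ and gives

$$[\nabla(e-e_Q)]_{q,Q}\le c(t+\lambda)\le2ct.$$

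On $Q$ put $y_1=|\nabla(e-e_Q)|$ and $y_2=|\nabla e_Q|$. Then $\int_Qy_1^q\le ct^q|Q|$ and $\int_Qy_2^2\le3^d\lambda^2|Q|$. Summing by means of (4.8) proves (4.7). □

**Theorem 4.1.** *Assume (4.1). Let $\delta>0$, and put $u^+=\mathscr N_{S(u,\delta)}(u)$.*

*(a) Suppose that $D=\partial_\xi a$ and that $D(x,\cdot)$ is $L$-Lipschitz, with $L>0$. There are $\alpha,\gamma>0$, depending only on $\Omega,K,\sigma$, such that for every $u\in V$*

$$\|u^+-u^\star\|\le\Big(\frac{\gamma L}{\sqrt\delta}\Big)^{\alpha}\|u-u^\star\|^{1+\alpha}. \tag{4.9}$$

*Consequently, if $\eta=\|F(u_0)\|_{V^*}$ and $h=\gamma L\eta/\sqrt\delta<1$, the iterates $u_{m+1}=u_m^+$ satisfy*

$$\|u_m-u^\star\|\le h^{(1+\alpha)^m-1}\eta. \tag{4.10}$$

*(b) Suppose instead only that the flux is semismooth, in the sense that for almost every $x$ and every $\xi^\star$,*

$$|a(x,\xi^\star)-a(x,\xi)-D(x,\xi)(\xi^\star-\xi)|=o(|\xi-\xi^\star|)\qquad(\xi\to\xi^\star). \tag{4.11}$$

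*Then, for each fixed $V$, including $H_0^1(\Omega)$, we have $\|u^+-u^\star\|=o(\|u-u^\star\|)$ as $u\to u^\star$. In particular, the iteration converges superlinearly from a neighborhood of $u^\star$ in $V$.*

*Proof.* We may assume $e\ne0$. Put $\alpha=1-2/q$, and note that

$$\lambda\le c\|e\|/\sqrt\delta,\qquad |\psi|\le2K|\nabla e|. \tag{4.12}$$

(a) Here also $|\psi|\le L|\nabla e|^2/2$. Thus $|\psi|\le2K\rho(|\nabla e|)$, where $\rho(y)=\min\{Ly^2,y\}$. The function $\rho$ is increasing, and $\rho(y_1+y_2)\le4\rho(y_1)+4\rho(y_2)$. Since $2\le q\le4$, we also have $\rho(y)^2\le L^{q-2}y^q$. By (4.2) and Lemma 4.2,

$$\|u^+-u^\star\|^2\le c\int_{\Omega\setminus S}\rho(|\nabla e|)^2\le c\Big((Lt)^{q-2}+\frac{\lambda^2}{t^2}\Big)\|e\|^2\qquad(t\ge\lambda). \tag{4.13}$$

If $L\lambda\le1$, choose $t=(L\lambda)^{2/q}/L\ge\lambda$. Both terms in the parentheses then equal $(L\lambda)^{2\alpha}$, so

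$$\|u^+-u^\star\|\le c(L\lambda)^\alpha\|e\|.$$

If $L\lambda>1$, the same bound follows from $|\psi|\le2K|\nabla e|$. Now (4.12) gives (4.9). Estimate (4.10) follows by induction from $\|u_0-u^\star\|\le\eta$.

(b) Fix $\varepsilon>0$ and $R\ge1$, and let $E=\{x:|\psi|>\varepsilon|\nabla e|\}$. Every sequence tending to $u^\star$ in $V$ has a subsequence whose gradients converge almost everywhere. Along that subsequence, (4.11) shows that the indicator of $E$ tends to zero almost everywhere. Hence $|E|\to0$ as $u\to u^\star$.

Apply Lemma 4.2 with $t=R\lambda$. By Hölder's inequality and (4.12),

$$
\begin{aligned}
\|\psi\|_{L^2(\Omega\setminus S)}&\le\varepsilon\|e\|+2K\big(|E|^{\alpha/2}\|y_1\|_{L^q}+\|y_2\|_{L^2}\big)\\
&\le\Big(\varepsilon+c\big(R^2|E|/\delta\big)^{\alpha/2}+c/R\Big)\|e\|.
\end{aligned}
$$

By (4.2), the upper limit of $\|u^+-u^\star\|/\|e\|$ is at most $\varepsilon+c/R$. Since $\varepsilon$ and $R$ are arbitrary, it is zero. □

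**Remark 4.1.** The following additions hold under the hypotheses of Theorem 4.1(a).

(i) The kept region may shrink. Taking $\delta=\|r\|$ at each step gives $\|u^+-u^\star\|\le(\gamma L)^\alpha\|u-u^\star\|^{1+\alpha/2}$, while $|S|\le K\|u-u^\star\|$.

(ii) On a mesh, $S$ may be replaced by the union of the simplices $T$ with $|T\cap S|>|T|/2$. This set has measure at most $2\delta$. Since $\nabla e$ is piecewise constant, the integral in (4.13) at most doubles.

(iii) The exponent $\alpha$ is not claimed to be optimal. On a mesh, order two is available at the price of trial steps. For the simplices $T_i$ take $p=2$, $A=0$, $b=\ell$ and

$$\mu_i=|T_i|,\quad B_iu=\nabla u|_{T_i},\quad \varphi_i(\xi)=\frac1{|T_i|}\int_{T_i}a(x,\xi)\,dx,\quad \langle C_iz,w\rangle=|T_i|\,z\cdot B_iw.$$

Then (2.1) holds with $\beta=1$. Theorem 3.1 gives quadratic convergence on every mesh as soon as $L\eta<\sqrt\delta$. The number of trial steps may depend on the mesh.

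**Example 4.1.** Let $V=H_0^1(\Omega)$, $\ell=0$ and $a(\xi)=\xi+4\xi/\sqrt{1+|\xi|^2}$. Then $u^\star=0$, and Theorem 4.1(a) applies with $K=5$.

Let $w(x)=t\max\{\varepsilon-|x-x_0|,0\}$ be a cone supported in $\Omega$. Newton's method maps $w$ to $\kappa(t)w$, where

$$\kappa(t)=1-\frac{\varphi(t)}{t\varphi'(t)}$$

and $\varphi$ is given by (3.11). Indeed, the linearized flux of $\kappa(t)w$ vanishes almost everywhere. Since $\kappa(\sqrt3)=-1$ and $\varepsilon$ is arbitrary, Newton's method has cycles in every neighborhood of $u^\star$.

Damping does not restore an estimate like (4.9). Start from the sum of two disjoint cones of equal norm, with slopes $1$ and $\sqrt3$. Since $\kappa(1)\ne\kappa(\sqrt3)$, every step length leaves a fixed fraction of the error, however small the cones are. By Theorem 4.1, keeping the flux on a set of measure at most $\delta$ gives a ball of superlinear convergence of radius $\sqrt\delta/(\gamma L)$.
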